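# When is more frequent observation always better? A comparison theory of random observation schemes and its application to population management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random observation schemes are compared over all discounted Markov impulse control problems with bounded costs and finitely many actions. Waiting times have finite means and are drawn independently of the dynamics. We give a necessary and sufficient condition for one finite menu of waiting-time laws to be always at least as good as another, observation costs aside. Whenever the comparison fails, it already fails for a logistic population.

For a flexible decision-maker, who acts on the current observation, speeding up a scheme never hurts if and only if its stationary residual waiting time is self-decomposable. The squared coefficient of variation must then be at least $2e^{-\gamma}-1$, where $\gamma$ is Euler's constant, and only the Dickman scheme attains this bound. For an inflexible decision-maker, who commits one observation ahead, the sharp bound is $1$, and only the Poisson scheme attains it. For gamma waiting times, the two critical shapes are $4$ and $1$. Finally, we rank stationary schemes of equal cost over a class of flexible problems that includes optimal stopping and linear harvesting. In this class every gamma scheme with shape in $(1,2]$ dominates the Poisson scheme.

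## 1. Introduction

### 1.1 Problem background

A monitoring programme is often chosen before the monitored dynamics are well known. It is therefore useful to know when one programme is better than another regardless of the model.

Yoshioka, Yaegashi, and Tsujimura (2020) studied the removal of nuisance algae from a river that is visited at random times. Their manager switches between a dense and a coarse Poisson scheme. They considered a *flexible* manager, who decides on a harvest during the visit, and an *inflexible* one, who decides during the preceding visit. In their model the only reason to use the coarse scheme is to save observation costs. They proposed replacing the exponential waiting times by other laws, the gamma law in particular.

This proposal raises two questions. First, is a denser scheme still a better scheme? It need not be: visits every nine days miss a short event on day ten, which visits every ten days would catch. Second, can a different waiting-time law improve on the Poisson scheme at the same cost? We answer both questions with exact criteria.

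### 1.2 Mathematical background

Control at Poisson times was developed by Wang (2001), Dupuis and Wang (2002), and Pham and Tankov (2008). Hobson and Zeng (2019) let the intensity be chosen at a cost. Hobson (2021) compared Poisson problems by nesting their sets of opportunities. General renewal opportunities were treated by Menaldi and Robin (2016, 2017), and Erlang opportunities in the preprint *Erlangization of exercise opportunities in optimal stopping* (2026).

Our question is modelled on the comparison of experiments of Blackwell (1953); see Renou and Venel (2024) for a discounted version. Here a scheme determines when one can act as well as what one knows.

Several earlier ideas are close to ours.

- The balance equation (6) below describes stopping distributions in the manner of Rost (1971).
- Yannaros (1988) showed that a gamma renewal process is a Cox process exactly when its shape is at most $1$. This is a statement about independent thinning.
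- Convolution decompositions of residual waiting times were studied by van Harn and Steutel (1995).
- Our extremal Dickman law is known as a scaling limit of one-dimensional coarsening (Derrida et al., 1991; Faggionato et al., 2012).
- Rinott and Samuel-Cahn (1987) proved that a form of negative dependence increases optimal stopping values. This is the closest predecessor of Section 4.2.

To our knowledge, the control-theoretic characterizations, the variance bounds, and the threshold $4$ obtained below are new.

### 1.3 Contributions of this paper

Theorem 3.1 characterizes dominance between finite menus of waiting-time laws, for both kinds of manager. Theorem 3.3 identifies all laws for which a higher speed is always beneficial, and finds the least variability such a law can have. Theorem 4.1 treats gamma laws. If the dense scheme is $r>1$ times faster than the coarse one, the answer is as follows, observation costs aside.

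| Gamma shape $k$ | Dense scheme never worse, flexible manager | Dense scheme never worse, inflexible manager |
|---|---|---|
| $0<k\le1$ | for every $r$ | for every $r$ |
| $1<k\le4$ | for every $r$ | for no $r$ |
| integer $k\ge5$ | if and only if $r\ge 1/(1-\cos(2\pi/k))$ | for no $r$ |
| non-integer $k>4$ | only if $r\ge 1/(1-\cos(2\pi/k))$ | for no $r$ |

Theorem 4.2 ranks stationary schemes of equal cost by their renewal measures. It concerns a flexible manager and a smaller class of problems. This class contains optimal stopping and, when discounting exceeds growth, the exactly solvable harvesting model of Yoshioka et al. (2020).

### 1.4 Organization of this paper

Section 2 sets up the model. Section 3 proves the comparison theorem and the results on speed. Section 4 treats gamma schemes and schemes of equal cost, and Section 5 concludes. One explicit estimate is deferred to **Appendix A**.

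## 2. Mathematical model

### 2.1 System dynamics and control

#### 2.1.1 Observation schemes

A *clock* is a probability law $F$ on $(0,\infty)$ with finite mean $m_F$. A *menu* $\mathcal F$ is a finite non-empty set of clocks. We write $\hat\mu(s)=\int e^{-st}\mu(dt)$, and $\epsilon_0$ for the unit mass at $0$. The renewal measure and the stationary residual law of $F$ are

$$U_F=\sum_{n\ge0}F^{*n},\qquad F_e(dt)=\frac{F((t,\infty))}{m_F}\,dt .$$

They satisfy

$$\hat U_F=\frac1{1-\hat F},\qquad \hat F_e(s)=\frac{1-\hat F(s)}{m_Fs},\qquad (F_e*U_F)(dt)=\frac{dt}{m_F}.\tag{1}$$

#### 2.1.2 Dynamics and interventions

A *management problem* consists of the following data.

- A time-homogeneous Markov process $X$ on a measurable space, with a jointly measurable transition function.
- A discount rate $\delta>0$ and a bounded measurable disutility $h$.
- A finite set of actions. Action $a$ has a bounded measurable cost $K_a(x)$ and moves the state by a Markov kernel $Q_a$. One action, the null action, is free and leaves the state unchanged.

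The state is known at $\tau_0=0$, when no action is taken. At each later observation time $\tau_n$, an action $a_n$ is executed, and the manager sees the state $X_{\tau_n}$ before it and the state $X_{\tau_n+}$ after it. At each $\tau_n$, $n\ge0$, the manager then chooses a clock from $\mathcal F$. Given this choice, $\tau_{n+1}-\tau_n$ is drawn from that clock, independently of the past and of the noise driving $X$.

A flexible manager chooses $a_n$ after seeing $\tau_n$ and $X_{\tau_n}$. An inflexible manager chooses $a_n$ at $\tau_{n-1}$, together with the clock. Policies may depend on the observed history and may be randomized.

The regime-switching model of Yoshioka et al. (2020) is of this form. We single out its simplest instances. A *logistic problem* has state space $[0,1]$, dynamics $dX_t=\lambda X_t(1-X_t)dt$ with $\lambda>0$, and disutility $h(x)=x$. Its only non-null action is the harvest $x\mapsto\beta x$, with $0<\beta<1$. The harvesting cost $K(x)$ is non-negative, increasing, and $C^1$.

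### 2.2 Performance index

The value function is

$$\Phi_{\mathcal F}(x)=\inf\ \mathbb E^x\Big[\int_0^\infty e^{-\delta t}h(X_t)\,dt+\sum_{n\ge1}e^{-\delta\tau_n}K_{a_n}(X_{\tau_n})\Big].\tag{2}$$

We say that $\mathcal F$ *dominates* $\mathcal G$, written $\mathcal F\succeq\mathcal G$, if $\Phi_{\mathcal F}\le\Phi_{\mathcal G}$ in every management problem. There is one such relation for each kind of manager. A one-element menu is identified with its clock.

***Remark 1***

With a single clock, a cost $d$ per observation adds the policy-independent constant $d\hat F(\delta)/(1-\hat F(\delta))$ to (2). We omit it in order to compare what the schemes deliver. If $F\not\succeq G$, rescaling $h$ and $K_a$ makes $G$ strictly better in some problem, whatever observation costs are attached to the two clocks.

### 2.3 Optimality equation

For the uncontrolled process, set $P_tv(x)=e^{-\delta t}\mathbb E^x[v(X_t)]$. If $\mu$ is a measure on $[0,\infty)$ with $\hat\mu(\delta)<\infty$, set $P_\mu=\int P_t\,\mu(dt)$. Then $P_\mu P_\nu=P_{\mu*\nu}$. Define

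$$\Phi^0=\int_0^\infty P_th\,dt,\qquad g_a=\Phi^0-Q_a\Phi^0-K_a .$$

Telescoping over the intervals $(\tau_n,\tau_{n+1})$ shows that the *gain* $W_{\mathcal F}=\Phi^0-\Phi_{\mathcal F}$ is

$$W_{\mathcal F}(x)=\sup\ \mathbb E^x\sum_{n\ge1}e^{-\delta\tau_n}g_{a_n}(X_{\tau_n}).\tag{3}$$

Put $\mathcal MW=\max_a(g_a+Q_aW)$. The null action gives $\mathcal MW\ge W$. By discounted dynamic programming with finitely many decisions (Blackwell, 1965), $W_{\mathcal F}$ is the unique bounded solution of

$$W=\max_{F\in\mathcal F}P_F\mathcal MW\qquad\text{(flexible)},\tag{4}$$

$$W=\max_{F\in\mathcal F}\max_aP_F(g_a+Q_aW)\qquad\text{(inflexible)}.\tag{5}$$

Both right-hand sides are monotone contractions, with modulus at most $\max_F\hat F(\delta)<1$. Hence every bounded super-solution lies above $W_{\mathcal F}$.

## 3. Mathematical analysis of observation schemes

We abbreviate "completely monotone on $(0,\infty)$" to CM. We use three classical facts.

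**(L1)** The CM functions are the finite Laplace transforms of non-negative measures on $[0,\infty)$. They are closed under products, mixtures, and finite pointwise limits. Bernstein functions, that is, non-negative functions with a CM derivative, are closed under mixtures and composition. A CM function of a positive Bernstein function is CM (Schilling et al., 2012, Chapters 1 and 3).

**(L2)** If the Laplace transform of a non-negative measure has a finite abscissa of convergence, that real point is a singularity of the transform (Widder, 1941, Chapter II, Theorem 5b).

**(L3)** A law on $[0,\infty)$ with transform $L$ is *self-decomposable* if $L(s)/L(s/r)$ is CM for every $r>1$. This holds if and only if

$$-\log L(s)=bs+\int_0^\infty(1-e^{-st})\frac{\kappa(t)}t\,dt$$

with $b\ge0$ and $\kappa\ge0$ non-increasing (Steutel and van Harn, 2004, Chapter V). Gamma laws are self-decomposable.

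### 3.1 Comparison theorem

Call a non-negative measure $\eta$ on $[0,\infty)$ *flexibly attainable* from $\mathcal F$ if there are non-negative measures $\mu_F$, with finite transforms on $(0,\infty)$, such that

$$\epsilon_0-\eta=\sum_{F\in\mathcal F}\mu_F*(\epsilon_0-F).\tag{6}$$

Call it *inflexibly attainable* if these measures can be chosen so that, in addition,

$$\eta=\sum_{F\in\mathcal F}\nu_F*F\quad\text{for some measures }0\le\nu_F\le\mu_F.\tag{7}$$

***Theorem 3.1***

*Fix either kind of manager. For menus $\mathcal F$ and $\mathcal G$, the following are equivalent.*

*(a) $\mathcal F\succeq\mathcal G$.*

*(b) For some $\delta>0$, we have $\Phi_{\mathcal F}\le\Phi_{\mathcal G}$ in every logistic problem with discount rate $\delta$.*

*(c) $\Phi_{\mathcal F\cup\mathcal G}=\Phi_{\mathcal F}$ in every management problem.*

*(d) Every $G\in\mathcal G$ is attainable from $\mathcal F$, in the sense corresponding to the manager.*

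**(Proof of Theorem 3.1)**

The implications (c)⇒(a)⇒(b) are immediate.

*(d)⇒(c).* Let $W=W_{\mathcal F}$ and $G\in\mathcal G$. It suffices to show that adding $G$ does not increase the maximum in (4) or (5).

In the flexible case, put $V=\mathcal MW$. Then $V-P_FV\ge V-W\ge0$ for $F\in\mathcal F$. Comparing the atoms at $0$ in (6), with $\eta=G$, gives $\sum_F\mu_F(\{0\})=1$. Hence

$$V-P_GV=\sum_FP_{\mu_F}(V-P_FV)\ge V-W,$$

so $P_G\mathcal MW\le W$.

In the inflexible case, (6) and (7) give $\epsilon_0-\sum_F\nu_F=\sum_F(\mu_F-\nu_F)*(\epsilon_0-F)$. The null action gives $W\ge P_FW$. Therefore, by (5),

$$P_G(g_a+Q_aW)\le\sum_FP_{\nu_F}W=W-\sum_FP_{\mu_F-\nu_F}(W-P_FW)\le W .$$

*(b)⇒(d).* Let $\mathcal E$ be the set of attainable measures, and suppose that some $G\in\mathcal G$ lies outside it. We construct a logistic problem that violates (b).

*Step 1: The time of the first harvest has an attainable law.* Fix a policy using $\mathcal F$, and let $N\in\{1,2,\dots,\infty\}$ be the index of its first harvest. Set

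$$\eta(B)=\mathbb P(N<\infty,\ \tau_N\in B),\qquad \mu_F(B)=\sum_{n\ge0}\mathbb P(n<N,\ \tau_n\in B,\ F\text{ is chosen at }\tau_n).$$

The transforms are finite, since $\mathbb E e^{-s\tau_n}\le(\max_F\hat F(s))^n$. Both $\epsilon_0+\sum_F\mu_F*F$ and $\eta+\sum_F\mu_F$ equal $\sum_{n\ge0}\mathbb P(n\le N,\tau_n\in\cdot)$. This is (6).

For an inflexible manager, the event $\{N=n+1\}$ is decided at $\tau_n$. Replacing $n<N$ by $N=n+1$ in the definition of $\mu_F$ then gives measures $\nu_F$ satisfying (7).

*Step 2: Separation.* The set $\mathcal E$ is convex. By (6),

$$\hat\eta(s)+\sum_F\hat\mu_F(s)(1-\hat F(s))=1,\qquad s>0 .$$

Thus $\eta$ has mass at most $1$, and $\hat\mu_F(s)\le1/(1-\hat F(s))$. From any sequence in $\mathcal E$, we can therefore extract a subsequence along which $\eta$, $\mu_F$, and (in the inflexible case) $\nu_F$ converge vaguely. The bound at $s/2$ ensures convergence of the transforms at $s$, so (6) and (7) pass to the limit.

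Hence $\mathcal E$ is weak* compact in the dual of $C_0([0,\infty))$. By the Hahn–Banach theorem and uniform approximation, there is $\varphi\in C_c^1(\mathbb R)$ with

$$\int\varphi\,dG>\sup_{\eta\in\mathcal E}\int\varphi\,d\eta.\tag{8}$$

*Step 3: Realization by a logistic problem.* Take $\lambda=\delta/2$. The flow $x\mapsto xe^{\lambda t}/(1-x+xe^{\lambda t})$ has derivative between $e^{-\lambda t}$ and $e^{\lambda t}$. Therefore $\Phi^0$ is $C^1$, with

$$\frac2{3\delta}\le(\Phi^0)'\le\frac2\delta .$$

The trajectory through $1/2$ is $y(t)=e^{\lambda t}/(1+e^{\lambda t})$, $t\in\mathbb R$. Define $\psi\in C_c^1((0,1))$ by $\psi(y(t))=e^{\delta t}\varphi(t)$. After multiplying $\varphi$ by a positive constant, we may assume $|\psi'|\le1/(4\delta)$. For $\beta\le1/6$, set

$$K(x)=\Phi^0(x)-\Phi^0(\beta x)-\psi(x).$$

Then $K(0)=0$ and $K'\ge1/(12\delta)$. This defines a logistic problem in which the gain of a harvest is exactly $\psi$.

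Start from $1/2$. The first harvest contributes $\int\varphi\,d\eta$ to (3). After any harvest the population is at most $\beta$. It then needs at least a time $L_\beta$ to reach the support of $\psi$, and $L_\beta\to\infty$ as $\beta\to0$. All later harvests thus contribute at most $\|\psi\|_\infty/(e^{\delta L_\beta}-1)$. By Step 1 and (8), for small $\beta$,

$$W_{\mathcal F}(1/2)<\int\varphi\,dG\le W_{\mathcal G}(1/2).$$

The last inequality comes from choosing $G$ and harvesting only at the first observation, which either manager can do. This contradicts (b). □

For single clocks, the criterion becomes explicit.

***Corollary 3.2***

*For a flexible manager, $F\succeq G$ if and only if $(1-\hat G)/(1-\hat F)$ is CM. Equivalently, $G_e=F_e*\pi$ for some probability law $\pi$ on $[0,\infty)$.*

*For an inflexible manager, $F\succeq G$ if and only if both $\hat G/\hat F$ and $(1-\hat G/\hat F)/(1-\hat F)$ are CM.*

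**(Proof of Corollary 3.2)**

Equation (6) reads $\hat\mu=(1-\hat G)/(1-\hat F)=(m_G/m_F)\hat G_e/\hat F_e$. The equality in (7) reads $\hat\nu=\hat G/\hat F$, and then $\hat\mu-\hat\nu=(1-\hat\nu)/(1-\hat F)$. Apply (L1). □

Thus, for a flexible manager, a clock is worse exactly when the stationary wait for its next observation is longer by an independent delay.

### 3.2 Monotonicity with respect to the observation speed

If $T$ has law $F$, let $F^{(r)}$ be the law of $T/r$. Call $F$ *flexibly* (or *inflexibly*) *monotone* if $F^{(r)}\succeq F$ for all $r>1$, for the corresponding manager. Set

$$v_F=\frac{\operatorname{Var}T}{m_F^2}\in[0,\infty],\qquad A(s)=\frac{-s\hat F'(s)}{1-\hat F(s)},\qquad B(s)=\frac{A(s)}{\hat F(s)} .$$

Let $E_1(x)=\int_x^\infty e^{-y}y^{-1}dy$. The Dickman function $\rho$ is the continuous function with $\rho=1$ on $[0,1]$ and $t\rho'(t)=-\rho(t-1)$ for $t>1$. Its Laplace transform is $s^{-1}e^{-E_1(s)}$ (Tenenbaum, 2015, Chapter III.5).

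***Theorem 3.3***

*(i) The following are equivalent for a clock $F$.*

- *(a) $F$ is flexibly monotone.*
- *(b) $F_e$ is self-decomposable.*
- *(c) $A$ is CM.*
- *(d) There is a random variable $Z>0$, with $\mathbb E|\log Z|<\infty$, such that*

$$1-\hat F(s)=\exp\big(-\mathbb E[E_1(sZ)]\big).\tag{9}$$

*Moreover, every such $Z$ defines a clock through (9).*

*(ii) A flexibly monotone clock satisfies*

$$v_F\ge2e^{-\gamma}-1=0.1229\ldots$$

*Equality is attained exactly by the clocks with $F((t,\infty))=\rho(t/c)$, $c>0$.*

*(iii) A clock is inflexibly monotone if and only if it is self-decomposable and $B$ is CM. Such a clock satisfies $v_F\ge1$. Equality is attained exactly by the exponential clocks.*

**(Proof of Theorem 3.3)**

Write $m=m_F$.

*(i)* The residual law of $F^{(r)}$ has transform $\hat F_e(s/r)$. Hence (a)⇔(b) is Corollary 3.2.

Assume (b), and represent $\hat F_e$ as in (L3). The function

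$$-s(\log\hat F_e)'(s)=bs+\int_0^\infty\kappa(y/s)e^{-y}dy$$

is non-decreasing. Since $s\hat F_e(s)\to1/m$ as $s\to\infty$, l'Hôpital's rule shows that its limit is $1$. Thus $b=0$ and $\kappa(0+)=1$. Finiteness of the integral in (L3) then gives $\kappa(t)=\mathbb P(Z>t)$ almost everywhere, for some $Z\in(0,\infty)$ with $\mathbb E\log^+Z<\infty$.

Using (1) and the identity $\int_0^x(1-e^{-y})y^{-1}dy=\gamma+\log x+E_1(x)$, we get

$$\log m-\log(1-\hat F(s))=\mathbb E[\gamma+\log Z+E_1(sZ)].$$

Monotone convergence as $s\to\infty$ yields

$$\log m=\gamma+\mathbb E\log Z.\tag{10}$$

This proves (d). Differentiating (9) gives $A(s)=\mathbb Ee^{-sZ}$, so (d) implies (c).

Assume (c). Since $A(0+)=1$, we have $A(s)=\mathbb Ee^{-sZ}$ for some $Z\ge0$. Then

$$-(\log\hat F_e)'(s)=\frac{1-A(s)}s=\int_0^\infty e^{-st}\,\mathbb P(Z>t)\,dt .$$

Integration gives the representation in (L3), which proves (b).

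Finally, take any $Z$ as in (d), and define $m$ by (10). Let $Y$ be independent of $Z$, with the law in (L3) for $b=0$ and $\kappa(t)=\mathbb P(Z>t)$. Its transform $L$ satisfies $msL(s)=\exp(-\mathbb E[E_1(sZ)])$. Hence $(sL(s))'=L(s)\mathbb Ee^{-sZ}$, or

$$L(s)=\int_0^1\mathbb Ee^{-us(Y+Z)}\,du .$$

So $Y$ is distributed as $Y+Z$ times an independent uniform variable on $(0,1)$. It therefore has the non-increasing density $f(t)=\mathbb E[(Y+Z)^{-1};\,Y+Z>t]$, with $f(0+)=\lim_{s\to\infty}sL(s)=1/m$. Thus $mf$ is the tail of a clock, and this clock satisfies (9).

*(ii)* The mean of $F_e$ is $m(1+v_F)/2$. It also equals $\int_0^\infty\kappa(t)dt=\mathbb EZ$. By (10),

$$1+v_F=2e^{-\gamma}\,\frac{\mathbb EZ}{\exp(\mathbb E\log Z)} .$$

Jensen's inequality gives the bound, with equality exactly when $Z$ is a constant $c$. In that case (9) shows that the tail of $F$ has transform $s^{-1}e^{-E_1(cs)}$. It is therefore $\rho(t/c)$.

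*(iii)* By Corollary 3.2, $F$ is inflexibly monotone if and only if it is self-decomposable and

$$C_r(s)=\frac{1-\hat F(s)/\hat F(s/r)}{1-\hat F(s/r)}$$

is CM for every $r>1$. Since $C_r/(r-1)\to B$ as $r\downarrow1$, the stated conditions are necessary.

Conversely, suppose they hold. Then $A=B\hat F$ is CM, so $F$ is flexibly monotone. Integrating $\partial_u\hat F(s/u)$ over $[1,r]$ gives

$$C_r(s)=\int_1^rB(s/u)\cdot\frac{\hat F(s/u)}{\hat F(s/r)}\cdot\frac{1-\hat F(s/u)}{1-\hat F(s/r)}\,\frac{du}u .$$

The three factors are CM by assumption, by self-decomposability, and by flexible monotonicity, respectively. Hence $C_r$ is CM.

For the bound, we may assume $v_F<\infty$. Expansion at $0$ gives

$$B(s)=1-\tfrac m2(v_F-1)s+o(s).$$

As $B$ is non-increasing, $v_F\ge1$. If $v_F=1$, then $B$ is convex and non-increasing with zero initial slope, so $B\equiv1$. This equation integrates to $\hat F(s)=1/(1+ms)$. Conversely, an exponential clock is self-decomposable and has $B\equiv1$. □

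***Remark 2***

The Poisson assumption of Yoshioka et al. (2020) is thus more than a convenience. Among all laws with $v_F\le1$, the exponential law is the only one for which no increase in speed can hurt either of their two managers.

## 4. Application

### 4.1 Dense and coarse gamma schemes

***Theorem 4.1***

*Let $G$ be a gamma clock of shape $k>0$, and let $F=G^{(r)}$ with $r>1$.*

*(i) For an inflexible manager, $F\succeq G$ if and only if $k\le1$.*

*(ii) For a flexible manager, $F\succeq G$ if $k\le4$. If $k>4$, then $F\succeq G$ requires*

$$r\,\big(1-\cos(2\pi/k)\big)\ge1.\tag{11}$$

*For integer $k\ge5$, condition (11) is also sufficient.*

*In particular, a gamma clock is flexibly monotone if and only if $k\le4$.*

**(Proof of Theorem 4.1)**

The criteria of Corollary 3.2 are invariant under a change of time unit. We may therefore take

$$\hat F=z^{-k},\qquad \hat G=\Big(\frac p{z-q}\Big)^k,\qquad z=1+s,\quad p=1/r,\quad q=1-p .$$

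For $0<b\le1$, set $J_b(z)=(1-z^{-1})/(1-z^{-b})$. Its reciprocal is

$$\frac1{J_b(z)}=b\int_0^1\Big(\frac z{uz+1-u}\Big)^{1-b}du .$$

This is a positive Bernstein function of $z$, so $J_b$ is CM by (L1).

*(i)* If $k\le1$, then $B(s)=kJ_k(z)$ is CM, and Theorem 3.3(iii) applies. If $k>1$, then, as $z\to\infty$,

$$\frac{1-\hat G/\hat F}{1-\hat F}=1-p^k-\frac{kqp^k}z+o(1/z).$$

This function is eventually below its limit, so it is not CM.

*(ii)* Let $k\le4$, and put $y=z^{k/4}$, which is a Bernstein function of $s$. Then

$$A(s)=\frac{k(1-z^{-1})}{z^k-1}=k\,J_{k/4}(z)\cdot\frac1{y+1}\cdot\frac1{y(y^2+1)} .$$

As a function of $y$, the last factor is the Laplace transform of $1-\cos t\ge0$. Thus $A$ is CM by (L1), and Theorem 3.3(i) applies.

Now let $k>4$ and $F\succeq G$. With principal powers, the function

$$R=\frac{1-\hat G}{1-\hat F}=\frac{1-p^k(z-q)^{-k}}{1-z^{-k}}$$

is meromorphic in $\operatorname{Re}z>q$. It is analytic at every real $z>q$, the singularity at $z=1$ being removable. By Corollary 3.2 and (L2), its Laplace integral converges throughout this half-plane, so it has no pole there.

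At $\omega=e^{2\pi i/k}$ the denominator vanishes. The numerator does not, because $|\omega-q|>p$. Hence $\cos(2\pi/k)\le q$, which is (11). Sufficiency for integer $k$ is proved in **Appendix A**. □

***Remark 3***

The application of Yoshioka et al. (2020) uses mean intervals of $3$ and $10$ days, so $r=10/3$. With Erlang waiting times, the three-day scheme dominates the ten-day scheme for a flexible manager exactly when $k\le7$. For an inflexible manager it does so only when $k=1$. In every other case, some logistic population is managed strictly better with the ten-day scheme, even if observations are free.

### 4.2 Schemes with the same observation cost

Distinct clocks with equal means are never comparable in the sense of Section 3. Indeed, the measure $\mu$ in Corollary 3.2 has an atom of size $1$ at $0$ and total mass $m_G/m_F$. Equal means force $\mu=\epsilon_0$, and so $F=G$. A useful order appears after two changes.

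First, suppose that the programme is already running at time $0$, so that $\tau_1$ has law $F_e$. The observation times are then stationary. By (1), the expected discounted observation cost is $d/(\delta m_F)$, which depends only on the mean. The gain of a flexible manager is

$$\widetilde W_F=P_{F_e}\mathcal MW_F .$$

Second, restrict attention to *removal problems*. In these, action $a$ sends the state to a cost-free absorbing state with probability $\zeta_a(x)$, and otherwise leaves it unchanged. Then

$$\mathcal MW-W=\max_a\,(g_a-\zeta_aW).\tag{12}$$

Optimal stopping is the case where the only non-null action has $\zeta_a=1$.

The linear model in Section 3.1 of Yoshioka et al. (2020), with repeated harvests, also reduces to a removal problem. There the population grows at rate $f_i$ in flow regime $i$, and all costs are proportional to biomass. Suppose that $\delta>f^*=\max_if_i$. Per unit of biomass, $P_t$ is the semigroup of the regime chain killed at rate $f^*-f_i$ and discounted at rate $\delta-f^*$. The harvested fraction plays the role of $\zeta_a$. Any finite number of regimes is allowed.

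***Theorem 4.2***

*Consider a flexible manager, stationary starts, and clocks with a common mean $m$.*

*(i) We have $\widetilde W_F\ge\widetilde W_G$ in every removal problem if and only if $U_F\le U_G$ as measures. The same equivalence holds for the class of optimal stopping problems.*

*(ii) In this order, a gamma clock of shape $k$ is at least as good as the exponential clock if and only if $1\le k\le2$. For $1<k\le2$, it is strictly better in some stopping problem.*

*(iii) In this order, a gamma clock is dominated by no other clock of mean $m$ if and only if $k>1$.*

**(Proof of Theorem 4.2)**

*(i)* Suppose $U_F\le U_G$. Put $W=W_F$ and $\Gamma=\mathcal MW-W\ge0$. By (4), $\mathcal MW-P_F\mathcal MW=\Gamma$, so $\mathcal MW=P_{U_F}\Gamma$. Define

$$W'=P_{U_G}\Gamma-\Gamma\ \ge\ P_{U_F}\Gamma-\Gamma=W.$$

The right-hand side of (12) is non-increasing in $W$. Hence $\mathcal MW'\le W'+\Gamma=P_{U_G}\Gamma$, and so $P_G\mathcal MW'\le W'$. Thus $W'$ is a super-solution for $G$, and $W_G\le W'$. By (1),

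$$\widetilde W_G\le P_{G_e*U_G}\Gamma=P_{F_e*U_F}\Gamma=\widetilde W_F .$$

Conversely, assume the inequality in all stopping problems. Take time itself as the state. Then any bounded measurable function $\varphi\ge0$ with compact support can serve as the discounted reward.

Write $\bar G(x)=G((x,\infty))$, and fix $x_0>0$ with $\bar G(x_0)>0$. Let $\chi$ be continuous, with compact support in $(0,x_0)$ and $0\le\chi\le\bar G$. Take $t_0$ to the right of this support. For $\varepsilon>0$, set

$$I=[t_0,t_0+\varepsilon],\qquad\varphi(x)=U_F(I-x).$$

Under $F$, the reward $\varphi(\tau_n)$ is the conditional expected number of observations in $I$ with index at least $n$. Every stopping rule therefore earns at most $\varepsilon/m$.

Under $G$, stop at $\tau_1$ with probability $\chi(\tau_1)/\bar G(\tau_1)$. Otherwise, stop at the first observation in $I$, where $\varphi\ge1$. By stationarity, $I$ contains an observation with probability $G_e([0,\varepsilon])=\varepsilon/m+o(\varepsilon)$. The probability that this happens after an early stop is at most $m^{-1}\int\chi(x)U_G(I-x)dx$. This rule thus earns at least

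$$\frac\varepsilon m+o(\varepsilon)+\frac1m\int\chi(x)\,(U_F-U_G)(I-x)\,dx .$$

Compare the two bounds, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain

$$\int\chi(t_0-y)\,(U_F-U_G)(dy)\le0 .$$

Up to positive multiples, these test functions include every non-negative continuous function whose support is compact in $(0,\infty)$ and has diameter less than $x_0$. A partition of unity gives $U_F\le U_G$ on $(0,\infty)$. Both measures have mass $1$ at $0$.

*(ii)* Normalize $\hat F=z^{-k}$ with $z=1+s$, so that $m=k$. The exponential clock has renewal measure $\epsilon_0+dt/k$. On $(0,\infty)$, the measure $U_F$ has density

$$u(t)=e^{-t}\Lambda'(t),\qquad\text{where }\Lambda(t)=\sum_{n\ge0}\frac{t^{nk}}{\Gamma(nk+1)}$$

and $\Gamma$ here denotes the gamma function. By Theorem B(a) and (c) of Simon (2015), $e^t/k-\Lambda(t)$ is CM for $0<k\le1$, and $\Lambda(t)-e^t/k$ is CM for $1\le k\le2$. Differentiation gives

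$$u\ge1/k\quad(0<k\le1),\qquad u\le1/k\quad(1\le k\le2).\tag{13}$$

Conversely, suppose $u\le1/k$. The transform of $1/k-u$ is

$$D(z)=\frac1{k(z-1)}-\frac1{z^k-1}.$$

It is analytic at every real $z>0$, so by (L2) it is CM in $z>0$. If $k<1$, then $D(0+)=1-1/k<0$. If $k>2$, then $D''(0+)=-2/k<0$. Both are impossible.

Strictness follows from (i), since distinct clocks have distinct renewal measures.

*(iii)* By (13), shapes below $1$ are dominated by shape $1$, which is dominated by shape $2$.

Let $k>1$, and let $H$ be a clock of mean $k$ with $\Delta=U_F-U_H\ge0$. Applying (i) to the discounted reward $1_{[0,t]}$ gives $H_e([0,t])\ge F_e([0,t])$ for all $t$. Hence $\hat H_e$, and with it $\hat H$, converges for $s>-1$. The function

$$\hat\Delta(s)=\frac1{ks}\Big(\frac1{\hat F_e(s)}-\frac1{\hat H_e(s)}\Big)$$

extends analytically along $(-1,\infty)$. By (L2), its Laplace integral converges there. For $-1<s<0$, since $\hat H'<0$,

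$$\int t\,\Delta(dt)\le-\hat\Delta'(s)=\frac{-\hat F'(s)}{(1-\hat F(s))^2}+\frac{\hat H'(s)}{(1-\hat H(s))^2}\le\frac{kz^{k-1}}{(1-z^k)^2}.$$

The right-hand side tends to $0$ as $z\downarrow0$. Since $\Delta(\{0\})=0$, we conclude that $\Delta=0$ and $H=F$. □

***Remark 4***

The improvement can be substantial. An event lasting one mean observation interval is detected with probability $1-e^{-1}\approx0.63$ by the Poisson scheme. The stationary gamma scheme of shape $2$ detects it with probability $1-2e^{-2}\approx0.73$. It has the same observation cost and is worse in no removal problem.

## 5. Conclusions

We characterized when one menu of random observation schemes is at least as good as another in every management problem, and showed that logistic harvesting already tests this property. A higher speed is guaranteed not to hurt only if the waiting times are sufficiently variable. The least variable such clocks are the Dickman clock for a flexible manager and the exponential clock for an inflexible one. At equal cost and with a stationary start, a flexible manager facing a removal problem never loses by replacing the Poisson scheme with a gamma scheme of shape in $(1,2]$.

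We have not proved that (11) is sufficient for non-integer shapes $k>4$. Schemes with serially dependent waiting times, and implementation delays longer than one observation, are also outside the present analysis.

## Appendix A: Sufficiency of (11) for Erlang clocks

We keep the normalization from the proof of Theorem 4.1. Let $k\ge5$ be an integer. Set $\theta_j=1-\cos(2\pi j/k)$ and $\theta=\theta_1$, so that (11) reads $p\le\theta$.

Let $f_F$ and $f_G$ be the two densities. Then $R-1$ is the transform of

$$M=U_F*(f_F-f_G).$$

By Corollary 3.2, it suffices to prove that $M(t)\ge0$ for $t>0$.

***Case 1:*** $t\le k$.

For $0<x\le k$, we have $f_F(x)/f_G(x)=p^{-k}e^{-qx}\ge1$, because $\log(1/p)\ge q$. Hence $M(t)\ge0$.

***Case 2:*** $k<t\le3/\theta$.

This range is empty for $k=5,6$, so let $k\ge7$. Put $w=3^{k-1}/(k-1)!\le729/720$, and let $\Pi$ be a unit-rate Poisson process. Conditioning on $\Pi_{t-3}$ gives

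$$(U_F*f_F)(t)=\mathbb P(\Pi_t\equiv-1\bmod k)\ge\min_{0\le j<k}\mathbb P(\Pi_3=j)=e^{-3}\min(1,w).$$

Since $pt\le3\le k-1$, we have $f_G\le\theta e^{-3}w$ on $[0,t]$. Also, $U_F([0,t])=1+\mathbb E\lfloor\Pi_t/k\rfloor\le1+t/k$. Therefore

$$(U_F*f_G)(t)\le(\theta+3/k)e^{-3}w\le0.81\,e^{-3}w<e^{-3}\min(1,w).$$

***Case 3:*** $t\ge\max(k,3/\theta)$.

The transform of $M$ is the rational function

$$R-1=\frac{1-(pz/(z-q))^k}{z^k-1}.$$

Its poles are $q$ and $\omega^j$ for $1\le j<k$. Set $\xi_j=p/(\omega^j-q)$. Summing the residues gives

$$kM(t)=e^{-pt}\sum_{n=0}^{k-1}c_{k-1-n}\frac{(pt)^n}{n!}+\sum_{j=1}^{k-1}\omega^j(1-\xi_j^k)e^{(\omega^j-1)t}.\tag{14}$$

Here $c_l$ is $kp^{l+1}$ times the $l$th Taylor coefficient of $z^k/(1-z^k)$ at $q$. Expanding this function as a geometric series, and then in partial fractions, gives

$$c_l=kp^{l+1}\sum_{n\ge1}\binom{nk}lq^{nk-l}>0,\qquad c_l=1+\sum_{j=1}^{k-1}\omega^j\xi_j^{\,l+1}\quad(l\ge1).\tag{15}$$

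We have $|\xi_j|\le\xi<1$, where $\xi^2=p^2/(p^2+2q\theta)$. This quantity increases with $p$.

Next, $\theta_j\ge j\theta$ for $1\le j\le k/2$. Indeed, the ratio $\theta_j/\theta=\sin^2(\pi j/k)/\sin^2(\pi/k)$ equals $4\cos^2(\pi/k)\ge2$ for $j=2$. For $j\ge3$, it is at least $4j^2/\pi^2\ge j$. Since $\theta t\ge3$, the modulus of the last sum in (14) is at most

$$(1+\xi^k)\frac{2e^{-\theta t}}{1-e^{-3}}\le2.11\,(1+\xi^k)\,e^{-\theta t}.\tag{16}$$

Suppose first that $p\le1/2$, which is automatic for $k\ge6$. If $k\ge6$, then $\xi^2\le\theta/(2-\theta)\le1/3$. If $k=5$, then $\xi^2\le1/(1+4\theta)<0.27$. In both cases $(k-1)\xi^{k-1}\le1/3$. Hence $\xi^k\le1/12$, and (15) gives $c_{k-1},c_{k-2}\ge2/3$. As $(1+x)e^{-x}$ decreases on $[0,\infty)$,

$$kM(t)\ge\tfrac23(1+pt)e^{-pt}-2.29\,e^{-\theta t}\ge\big(\tfrac23(1+\theta t)-2.29\big)e^{-\theta t}>0 .$$

It remains to treat $k=5$ with $1/2<p\le\theta<0.7$. Keep only the first term of the series in (15), and use $t\ge5$. This gives

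$$c_3\,pt+c_2\frac{(pt)^2}2\ge250\,p^5q^2+625\,p^5q^3 .$$

Each of the two terms is log-concave in $p$. Comparing the endpoints of $[1/2,0.7]$ shows that each is smallest at $p=1/2$. Their sum is therefore at least $250/128+625/256>4.39$. By (14) and (16),

$$5M(t)\ge4.39\,e^{-pt}-4.22\,e^{-\theta t}>0 .$$

This completes the proof of Theorem 4.1. □
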